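# ISOTONIC REGRESSION UNDER COMMON RANDOM NUMBERS: SHARP THRESHOLDS AND FALSE LIMITS FOR GAUSSIAN OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a monotone response surface is simulated with common random numbers, a natural estimator projects the output onto the monotone functions, weighting by the inverse covariance matrix. This paper determines what happens as a regular grid in $[0,1]^d$ is refined. We consider Lipschitz surfaces and Gaussian noise of Hölder index $H<1$, under covariance conditions met by the Matérn family. With a fixed budget and known covariance, the estimator diverges along a deterministic profile. At an explicit critical budget it converges to a deterministic surface that can differ from the true one, and we identify this surface for every $d$ and $H$. For smooth surfaces with positive slopes we obtain budget thresholds with exact constants. When $d+2H\ge2$, we also find the limit at the critical budget when the sample covariance matrix is used.

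## 1 INTRODUCTION

A basic task in simulation is to compute a response surface $\alpha(\cdot)$ that is known to be non-decreasing. Common random numbers make the estimates at different points strongly correlated. Lim and Glynn (2006) therefore recommend the monotone surface that is closest to the output in the metric of the inverse covariance matrix. They show that it does not increase asymptotic mean square error for independent simulations on a line, or for two correlated points. They identify a large number $m$ of points as the case of main interest, but their large-$m$ results require independence.

This paper develops the large-$m$ theory under common random numbers, for Gaussian output. The noise is then a single continuous random field, and the outcome depends on its roughness. Lipschitz noise is harmless under a mild non-degeneracy condition. Suppose instead that the noise has Hölder index $H\in(0,1)$, and that its covariance is known and satisfies the conditions stated below. The value $H=1/2$ is typical of performance measures whose sample paths jump. For a budget $c$ and a grid of mesh $1/n$ in $[0,1]^d$, put

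$$q=d+2H-2,\qquad \lambda_n=c^{-1/2}r_n,$$

with $r_n$ as in Table 1. We prove that the estimator is uniformly consistent for all Lipschitz surfaces if and only if $\lambda_n\to0$, and we find its limit when $\lambda_n\to\lambda<\infty$. When $\lambda_n\to\infty$, it diverges along a profile that does not depend on $\alpha$.

Table 1: The Three Regimes

| Regime | $r_n$ | Limit when $\lambda_n\to\lambda$ |
|---|---|---|
| $q>0$ ($d\ge2$, or $H>1/2$) | $n^{1-H}\sqrt{2q\log n}$ | nearest surface with prescribed minimum slopes |
| $q=0$ ($d=1$, $H=1/2$) | $\sqrt n$ | given by a nonlinear integral equation |
| $q<0$ ($d=1$, $H<1/2$) | $n^{H}\sqrt{-2q\log n}$ | $\alpha$ plus an explicit increasing function |

The failure is caused by the weighting. Unweighted isotonic regression never increases the maximum error (Robertson et al. 1988), so its error is of order $c^{-1/2}$ on every grid.

Earlier large-$m$ theory treats independent errors (Brunk 1970, Han et al. 2019), or dependent errors without covariance weighting (Anevski and Hössjer 2006). The closest setting is that of Westling et al. (2020), who give conditions under which unweighted projection on a fine grid leaves an estimator asymptotically unchanged. Lee (1988) showed that restricted maximum likelihood can do badly under a tree order, and Hwang and Peddada (1994) proposed alternatives for correlated data. We know of no earlier fine-grid limit theory for the covariance-weighted estimator with continuous noise.

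Our proofs compare the cost of a global tilt with the cost of many local repairs. That idea is familiar from entropic repulsion (Bolthausen et al. 1995, Bertacchi and Giacomin 2002) and from the homogenization of obstacle problems (Caffarelli and Mellet 2009).

Section 2 formulates the problem and provides the basic estimates. Section 3 treats $q>0$, and Section 4 treats $q\le0$. Section 5 gives three thresholds for strictly increasing surfaces, and Section 6 deals with the sample covariance matrix.

## 2 PROBLEM FORMULATION AND BASIC APPROACH

Let $\Theta=[0,1]^d$ carry the coordinatewise order $\preccurlyeq$, with extreme points $\mathbf 0$ and $\mathbf 1$ and coordinate vectors $\mathbf i_1,\dots,\mathbf i_d$. Let $\Theta_n=\{0,1/n,\dots,1\}^d$, so that $m=(n+1)^d$. Throughout, $\alpha$ is non-decreasing and Lipschitz, and the conventional estimator is

$$\alpha_c(\theta)=\alpha(\theta)+c^{-1/2}Z(\theta),\qquad\theta\in\Theta_n .$$

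Here $Z$ is a continuous mean zero Gaussian field on $\Theta$ with covariance function $\Gamma$. Its covariance matrix $\Gamma^{(n)}$ on $\Theta_n$ is assumed to be positive definite. Let $K$ be the cone of non-decreasing functions on $\Theta_n$. The isotonic estimator $\widetilde\alpha_c$ solves

$$\min_{z\in K}\ (\alpha_c-z)^T(\Gamma^{(n)})^{-1}(\alpha_c-z).\tag{1}$$

The budget $c>0$ may depend on $n$. Limits are taken as $n\to\infty$, and limits of random quantities are in probability unless otherwise stated. We write $|f|_\infty$ for the maximum of $|f|$ over $\Theta_n$, $N$ for a standard normal variable, and $C$ for positive constants that do not depend on $n$ or $c$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Gamma$, with norm $\|\cdot\|$. Its unit ball is uniformly bounded and equicontinuous, so weak convergence in $\mathcal H$ implies uniform convergence. For a function $x$ on $\Theta_n$, the smallest squared norm of an interpolant is $x^T(\Gamma^{(n)})^{-1}x$, which we also denote by $\|x\|^2$.

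For a grid edge $e=(\theta,\theta+\mathbf i_l/n)$, put $\Delta f(e)=f(\theta+\mathbf i_l/n)-f(\theta)$ and

$$\xi_e=\Delta Z(e),\qquad s_e^2=\operatorname{var}\xi_e,\qquad k_e=\operatorname{cov}(Z(\cdot),\xi_e).$$

Then $\Delta h(e)=\langle h,k_e\rangle$ for $h\in\mathcal H$. It follows that $\widetilde\alpha_c=\alpha_c+h_n$, where $h_n$ is the element of $\mathcal H$ of least norm for which $\Delta(\alpha_c+h_n)\ge0$. The Karush–Kuhn–Tucker conditions read

$$h_n=\sum_e w_ek_e,\qquad w_e\ge0,\qquad w_e\,\Delta\widetilde\alpha_c(e)=0.\tag{2}$$

We first dispose of smooth noise.

**Proposition 1** *Suppose that $Z$ has Lipschitz paths, and that some $h\in\mathcal H$ satisfies $\Delta h\ge1/n$ for all $n$. Then $|\widetilde\alpha_c-\alpha|_\infty\le Cc^{-1/2}(\sup|Z|+\operatorname{Lip}Z)$ for all $n$.*

**Proof** The function $\alpha_c+c^{-1/2}(\operatorname{Lip}Z)h$ lies in $K$, so $\|h_n\|\le c^{-1/2}(\operatorname{Lip}Z)\|h\|$. □

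Rough noise of index $H\in(0,1)$ is described by the following assumptions.

**A1.** $\operatorname{var}(Z(\theta)-Z(\theta'))\le C|\theta-\theta'|^{2H}$. There are positive continuous functions $\sigma_l$ such that $n^Hs_e-\sigma_l(\theta)\to0$ uniformly over the edges $e=(\theta,\theta+\mathbf i_l/n)$.

**A2.** Off the diagonal, $\Gamma$ is twice continuously differentiable, with
$$|\nabla_\theta\Gamma|\le C(1+|\theta-\theta'|^{2H-1}),\qquad|\nabla_\theta\nabla_{\theta'}\Gamma|\le C|\theta-\theta'|^{2H-2}.$$

**A3.** The smallest eigenvalue of $\Gamma^{(n)}$ is at least $n^{-2H}/C$.

**A4.** The function $\kappa=\operatorname{cov}(Z(\cdot),Z(\mathbf 1)-Z(\mathbf 0))\in\mathcal H$ satisfies $\Delta\kappa\ge1/(Cn)$.

Assumption A4 says that each local increment of the noise is positively correlated with its total rise.

**Example 1** The Matérn covariance is $\Gamma(\theta,\theta')=r(|\theta-\theta'|)$, where $r(t)=t^HK_H(t)$ and $K_H$ is the modified Bessel function. Its expansion at zero gives A1 and A2. Its spectral density is proportional to $(1+|\omega|^2)^{-H-d/2}$, and restricting the spectral integral to $[-\pi n,\pi n]^d$ gives A3. The function $\chi(t)=-r'(t)/t=t^{H-1}K_{1-H}(t)$ is positive and decreasing, so
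$$\partial_l\kappa(\theta)=(1-\theta_l)\chi(|\mathbf 1-\theta|)+\theta_l\chi(|\theta|)\ge\chi(\sqrt d),$$
which gives A4. For $H>1$, Proposition 1 applies instead. We do not treat $H=1$. □

The first lemma bounds the cost of repairing rare violations of monotonicity.

**Lemma 1** *Assume A1 and A3, and let $n$ be large. Let $L\ge1$, and let $F$ be a deterministic function with $\Delta F(e)\ge Ls_e$ for every edge. Then there is a random $u\in\mathcal H$ such that $F+Z+u\in K$ and $E\|u\|^2\le Cn^de^{-L^2/2}$.*

**Proof** On the grid, set
$$u(\theta)=\max_{\theta'\preccurlyeq\theta}(F+Z)(\theta')-(F+Z)(\theta),$$
and extend $u$ by least-norm interpolation. Then $F+Z+u\in K$.

Let $\theta'$ be $j\ge1$ steps below $\theta$, and let $s\le C(j/n)^H$ be the standard deviation of $Z(\theta)-Z(\theta')$. The sum of the $s_e$ along an increasing path from $\theta'$ to $\theta$ is at least $s$, and also at least $jn^{-H}/C$. Hence $F(\theta)-F(\theta')\ge Lt_js$, where $t_j=\max(1,j^{1-H}/C)$. Since $E((N-x)^+)^2\le e^{-x^2/2}$ for $x\ge0$,
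$$Eu(\theta)^2\le Cn^{-2H}\sum_{j\ge1}j^{d-1+2H}e^{-L^2t_j^2/2}\le Cn^{-2H}e^{-L^2/2}.$$
Sum over $\theta$ and apply A3. □

The next two lemmas show that violations, when numerous, are spread evenly.

**Lemma 2** *Let $\eta_1,\eta_2$ be jointly Gaussian standard normal variables with correlation $\rho$. Let $L\ge1$ and $y_i=I(\eta_i>L)/P(N>L)$. Then*
$$|\operatorname{cov}(y_1,y_2)|\le CL^2|\rho|+CLe^{L^2/2}I(L^2|\rho|>1/2).$$

**Proof** Always $|\operatorname{cov}(y_1,y_2)|\le1/P(N>L)\le CLe^{L^2/2}$. By the formula of Plackett (1954), the covariance of the two indicators is
$$\int_0^\rho\frac{e^{-L^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt .$$
If $L^2|\rho|\le1/2$, this has modulus at most $C|\rho|e^{-L^2}$. Divide by $P(N>L)^2$. □

**Lemma 3** *Assume A1 and A2. Fix $b\in(0,d)$, and put $L=\sqrt{2b\log n}$ and $y_e=I(\xi_e<-Ls_e)/P(N>L)$. For uniformly bounded deterministic numbers $x_e$,*

$$n^{-d}\sum_ex_e(y_e-1)\to0,\tag{3}$$

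$$E\Big\|n^{1-d}\sum_ex_e(y_e-1)k_e\Big\|^2\le n^{o(1)}\big(n^{b-q}+n^{2H-2}\big),\tag{4}$$

$$\Big\|n^{1-d}\sum_ex_ek_e\Big\|^2\le C(1+n^{-q}\log n).\tag{5}$$

**Proof** By A1 and A2, increments over edges $j$ steps apart have correlation $|\rho_{ee'}|\le C(1+j)^{2H-2}$. Consequently,
$$\sum_{e,e'}|\rho_{ee'}|\le Cn^d(n^{q}+\log n),\qquad\sum_{e,e'}\rho_{ee'}^2\le Cn^d(n^{d+4H-4}+\log n),$$
and at most $n^{d+o(1)}$ pairs have $L^2|\rho_{ee'}|>1/2$. Also $|\langle k_e,k_{e'}\rangle|\le Cn^{-2H}|\rho_{ee'}|$. Expanding the squares and applying Lemma 2 gives (4) and (5), and shows that the variance in (3) tends to zero. □

For later use, we prove Theorems 1–3 with $\alpha$ replaced by $a_n\alpha$, where $0\le a_n\to a<\infty$. The limit is then the one stated for the surface $a\alpha$.

## 3 THE LIMIT WHEN $d+2H>2$

Say that a continuous function $f$ has *slopes at least $\lambda\sigma$* if
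$$f(\theta+t\mathbf i_l)-f(\theta)\ge\lambda\int_0^t\sigma_l(\theta+s\mathbf i_l)\,ds$$
for all $l$ and all $t\ge0$ for which both points lie in $\Theta$. The set of $h\in\mathcal H$ for which $\alpha+h$ has this property is closed and convex. By A4, it contains a multiple of $\kappa$. Let $h^*$ be its element of least norm, and put $\alpha^{(\lambda)}=\alpha+h^*$.

**Theorem 1** *Assume A1–A4 and $q>0$. If $\lambda_n\to\lambda\in[0,\infty)$, then $\|h_n-h^*\|\to0$ and $|\widetilde\alpha_c-\alpha^{(\lambda)}|_\infty\to0$.*

Thus the constraint that slopes be non-negative turns into the constraint that they be at least $\lambda\sigma$. The estimator is uniformly consistent exactly when $\alpha$ already satisfies the stronger constraint.

**Proof** Fix $\delta>0$, and put $L=\sqrt{2q\log n}$ and $F=c^{1/2}(a_n\alpha+h^*+\delta\kappa)$. Uniformly over the edges,
$$nc^{-1/2}\Delta F(e)\ge\lambda\sigma_l(\theta)+\delta/C-o(1),\qquad nc^{-1/2}Ls_e=\lambda\sigma_l(\theta)+o(1).$$
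So Lemma 1 applies for large $n$. It gives a feasible correction $h^*+\delta\kappa+c^{-1/2}u$ with
$$c^{-1}E\|u\|^2\le Cn^{2-2H}/c=O(1/\log n).$$
As $\delta$ is arbitrary,
$$\|h_n\|\le\|h^*\|+o_P(1).\tag{6}$$

Next fix $b\in(0,q)$, a direction $l$ and a box $Q\subset\Theta$. Let $\sum_Q$ denote summation over the edges of direction $l$ in $Q$, and take $y_e$ from Lemma 3. Whenever $y_e>0$, feasibility gives
$$n\Delta(a_n\alpha+h_n)(e)\ge-nc^{-1/2}\xi_e\ge\sqrt{b/q}\,\lambda\sigma_l(\theta)-o(1).$$
Multiply by $n^{-d}y_e$ and sum. We may then replace $y_e$ by one, at a cost of $o_P(1)$. For the right-hand side and the term in $\alpha$, this follows from (3). For the term in $h_n$, it follows from (4), (6) and $b<q$. Hence
$$n^{1-d}\sum\nolimits_Q\Delta(a_n\alpha+h_n)(e)\ge\sqrt{b/q}\,\lambda\int_Q\sigma_l-o_P(1).\tag{7}$$

Every subsequence has a further subsequence along which the remainders in (6) and (7) vanish almost surely, for all $l$, all rational $b$ and all rational boxes. Fix such an outcome, and let $h$ be a weak limit point of $h_n$.

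The sum in (7) telescopes. Along a sequence with $h_n\to h$ weakly, and hence uniformly, it converges to the integral of $a\alpha+h$ over the upper face of $Q$ minus the integral over the lower face. Let $b\uparrow q$ and shrink the faces to points. By continuity, $a\alpha+h$ has slopes at least $\lambda\sigma$. Since $\|h\|\le\|h^*\|$, we have $h=h^*$. Weak convergence and (6) give convergence in norm. Finally, $c\to\infty$, so $c^{-1/2}Z\to0$ uniformly. □

## 4 THE TWO REMAINING ONE-DIMENSIONAL CASES

In this section $d=1$, and we index the edges by $j=1,\dots,n$. We start with $H=1/2$. Write $Z(I)$ for the increment of $Z$ over an interval $I$.

**A5.** For a positive continuous function $\sigma$ and a bounded symmetric kernel $R$,
$$\operatorname{cov}(Z(I),Z(J))=\int_{I\cap J}\sigma^2+\int_I\int_JR .$$
The operator $Tw=\sigma^2w+Rw$ on $L^2[0,1]$ satisfies $\int wTw\ge C^{-1}\int w^2$.

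Covariances of this form arise from jumps. For instance, the output $I(S_1\le\theta<S_2)$ has such a covariance when the pair $S_1<S_2$ has a bounded density with positive continuous marginals on $[0,1]$. The Matérn covariance $e^{-|\theta-\theta'|}$ satisfies A5 with $\sigma^2=2$ and $R=-e^{-|\theta-\theta'|}$.

**Theorem 2** *Assume A5, and suppose that $\sqrt{n/c}\to\lambda\in[0,\infty)$. With $x^-=\max(-x,0)$, the equation*
$$\sigma^2w=E(\alpha'+Rw+\lambda\sigma N)^-\tag{8}$$
*has a unique solution $w\in L^2[0,1]$, and $|\widetilde\alpha_c-\alpha^{(\lambda)}|_\infty\to0$, where*
$$\alpha^{(\lambda)}=\alpha+\operatorname{cov}\Big(Z(\cdot),\int w\,dZ\Big).$$
*Moreover,*
$$\|h_n\|^2\to\int\sigma^{-2}E\big((\alpha'+Rw+\lambda\sigma N)^-\big)^2+\int wRw .$$

If $\lambda>0$, then $w>0$, so $(\alpha^{(\lambda)}-\alpha)'=Tw\ne0$. The estimator is then inconsistent for every Lipschitz surface, however steep.

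**Proof** Let $w_n$ and $\zeta_n$ be the step functions with values $w_j$ and $nc^{-1/2}\xi_j$ on the $j$th cell. Let $P_n$ denote averaging over cells, and put $\gamma_n=P_n(a_n\alpha'+Rw_n)$. Then $n\Delta\widetilde\alpha_c=\gamma_n+\zeta_n+(P_n\sigma^2)w_n$, so (2) gives
$$(P_n\sigma^2)w_n=(\gamma_n+\zeta_n)^-.\tag{9}$$
It also gives $\|h_n\|^2=\int w_nTw_n\le-\int w_n\zeta_n$, and hence $\|w_n\|_2\le C\|\zeta_n^-\|_2$.

The variance of $\zeta_n(\theta)$ tends uniformly to $\lambda^2\sigma^2(\theta)$. Values on distinct cells have correlation $O(1/n)$. The same holds for square integrable functions of these values, because the maximal correlation of a Gaussian pair is the modulus of its correlation (Gebelein 1941). Chebyshev's inequality therefore gives
$$\int f\,\big((\gamma+\zeta_n)^-\big)^i\to\int f\,E\big((\gamma+\lambda\sigma N)^-\big)^i,\qquad i=1,2,\tag{10}$$
for continuous $f$ and $\gamma$.

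From any subsequence, extract one along which (10) holds almost surely for a countable uniformly dense family of pairs $(f,\gamma)$, including $(1,0)$. Fix such an outcome. Then $w_n$ is bounded in $L^2$. Since $x\mapsto x^-$ is Lipschitz, (10) extends to all $\gamma\in L^2$, and for $i=1$ to all $f\in L^2$.

Let $w$ be a weak limit point of $w_n$. The operator $R$ is compact, so $\gamma_n\to a\alpha'+Rw$ strongly along the corresponding sequence. By (9) and (10), $w$ solves (8) for the surface $a\alpha$.

For any solution, put $\gamma=a\alpha'+Rw$. Then $w$ is a non-increasing function of $\gamma$ at each $\theta$, whereas $a\alpha'+Tw=E(\gamma+\lambda\sigma N)^+$ is a non-decreasing one. Two solutions thus satisfy $\int(w-\bar w)T(w-\bar w)\le0$, and so they coincide.

Hence $w_n\to w$ weakly. The map $w\mapsto\operatorname{cov}(Z(\cdot),\int w\,dZ)$ is bounded from $L^2$ to $\mathcal H$, so $h_n$ converges weakly, and therefore uniformly. The limit of $\int w_nTw_n$ follows from (9), (10) with $i=2$, and the compactness of $R$. □

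We turn to $H<1/2$.

**A6.** $\Gamma(\theta,\theta')=\int e^{i\omega(\theta-\theta')}f(\omega)\,d\omega$, where $f$ is positive and continuous, and $|\omega|^{1+2H}f(\omega)\to f_\infty\in(0,\infty)$ as $|\omega|\to\infty$.

This also holds in Example 1. Define
$$p(\omega)=4f_\infty\sin^2(\omega/2)\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H},\qquad\tau^2=\frac1{4\pi^2}\int_{-\pi}^{\pi}\frac{d\omega}{p(\omega)}.$$
The integral is finite because $p(\omega)$ is of exact order $|\omega|^{1-2H}$ on $[-\pi,\pi]$.

**Theorem 3** *Assume A2, A4 and A6, with $H<1/2$. If $\lambda_n\to\lambda\in[0,\infty)$, then $|\widetilde\alpha_c-\alpha^{(\lambda)}|_\infty\to0$, where $\alpha^{(\lambda)}=\alpha+\lambda\tau\kappa$.*

In this regime, the limiting bias does not depend on the surface at all.

**Proof** Let $A$ be the covariance matrix of $\xi$. Put $\|x\|_*^2=x^TA^{-1}x$ and $M=(n^{2H}A)^{-1}$.

*Step 1: the matrix $M$.* With $\hat x(\omega)=\sum_jx_je^{ij\omega}$, we have $x^TM^{-1}x=\int_{-\pi}^\pi|\hat x|^2p_n$, where
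$$p_n(\omega)=4\sin^2(\omega/2)\sum_kn^{1+2H}f(n(\omega+2\pi k)).$$
By A6, $p_n\le Cp$ everywhere, $p_n\ge p/C$ for $|\omega|\ge1/n$, and $p_n/p\to1$ uniformly away from zero. Since $|\hat x|^2\le n|x|^2$, less than half of $\int|\hat x|^2$ comes from $|\omega|\le1/n$. Hence
$$C^{-1}\int_{-\pi}^\pi|\hat x|^2|\omega|^{1-2H}\,d\omega\le x^TM^{-1}x\le C|x|^2.\tag{11}$$
By duality, in the positive semidefinite order,
$$C^{-1}\mathrm{Id}\le M\le M',\qquad|M'_{ij}|\le C(1+|i-j|)^{-2H},\tag{12}$$
where $M'$ is the Toeplitz matrix with symbol $C|\omega|^{2H-1}$.

Now $M_{jj}=\sup_xx_j^2/(x^TM^{-1}x)$. Split the Fourier inversion integral for $x_j$ at $|\omega|=\delta$, and apply the Cauchy–Schwarz inequality and (11). This gives $M_{jj}^{1/2}\le\tau+C\delta^H+o(1)$, so $\max_jM_{jj}\le\tau^2+o(1)$. Conversely, translates of fixed finitely supported vectors may be used in the supremum, and trigonometric polynomials are dense in $L^2(p\,d\omega)$. Thus $M_{jj}\to\tau^2$ uniformly on $B_\delta=\{j:\delta n\le j\le(1-\delta)n\}$.

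Two more consequences of (12) are needed. First,
$$\sum_{i,j}M_{ij}^2\le\operatorname{tr}(M'^2)\le C(n^{2-4H}+n\log n).\tag{13}$$
Second, suppose that $J$ entries in row $i$ exceed $t$ in modulus. Let $x$ carry their signs and be zero elsewhere. Then $tJ\le(M_{ii}\,x^TMx)^{1/2}\le CJ^{1-H}$, so
$$J\le Ct^{-1/H}.\tag{14}$$

*Step 2: the objective.* Put $g=A^{-1}\xi$ and $\nu^*=\Delta(a_n\alpha+\lambda\tau\kappa)\ge0$. The vector $\Delta\widetilde\alpha_c$ minimizes $\|\nu-\Delta\alpha_c\|_*$ over $\nu\ge0$. Since $\Delta\kappa=A(1,\dots,1)^T$, it equivalently minimizes
$$G(\nu)=\tfrac12\|\nu-\nu^*\|_*^2+\sum_j(\lambda\tau-c^{-1/2}g_j)\nu_j .$$
By A2, $\nu_j^*$ is at most the integral of $C(\theta(1-\theta))^{2H-1}$ over the $j$th cell. Also
$$\iint(\theta(1-\theta))^{2H-1}(\theta'(1-\theta'))^{2H-1}|\theta-\theta'|^{-2H}\,d\theta\,d\theta'<\infty .$$
So (12) gives $\|\nu^*\|_*\le C$. It also shows that the norm of the part of $\nu^*$ outside $B_\delta$ vanishes as $n\to\infty$ and then $\delta\to0$.

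Put $L=\sqrt{2(1-2H)\log n}$. Then $c^{-1/2}g_j=\lambda_nM_{jj}^{1/2}\eta_j/L$, where the $\eta_j$ are standard normal with the correlations of $M$. In particular,
$$c^{-1/2}g_j\le\lambda\tau+o(1)+C(\eta_j-L)^+/L .$$
We have $\sum_j\nu_j\le C\|\nu\|_*$, because $\sum_{i,j}A_{ij}=\operatorname{var}(Z(1)-Z(0))$. Moreover, $|\nu|\le Cn^{-H}\|\nu\|_*$ and $E\sum_j((\eta_j-L)^+)^2\le n^{2H}$. Hence, uniformly in $\nu\ge0$,
$$G(\nu)\ge\tfrac12\|\nu-\nu^*\|_*^2-o_P(1)\|\nu\|_* .\tag{15}$$

*Step 3: a competitor.* Let $y_j=I(\eta_j>(1-\delta)L)/P(N>(1-\delta)L)$. Set $\nu_j=\nu_j^*y_j$ on $B_\delta$, and $\nu_j=0$ elsewhere. On $B_\delta$ we have $\nu_j^*=O(1/n)$. So Lemma 2, (13) and (14) give
$$E\|\nu-\nu^*I_{B_\delta}\|_*^2\le n^{2H-2+o(1)}\big(n^{2-4H}+n^{1+(1-\delta)^2(1-2H)}\big)\to0 .$$
On the support of $\nu$, we have $\lambda\tau-c^{-1/2}g_j\le\delta\lambda\tau+o(1)$. Letting $\delta\to0$ shows that $\min G\le o_P(1)$. By (15), $\|\Delta\widetilde\alpha_c-\nu^*\|_*\to0$.

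Finally, $Z-\sum_jg_jk_j$ is constant on the grid. Its value $\bar Z=Z(0)-E(Z(0)\mid\xi)$ has bounded variance. On the grid, $\widetilde\alpha_c-a_n\alpha-\lambda\tau\kappa-c^{-1/2}\bar Z$ is a linear combination of the $k_j$, so its norm is $\|\Delta\widetilde\alpha_c-\nu^*\|_*$. It therefore tends to zero uniformly. □

In each of the three regimes, let $\varphi$ denote the limit for $\alpha\equiv0$ and $\lambda=1$. It is deterministic and strictly increasing.

**Corollary 1** *Assume the covariance conditions of one of Theorems 1–3. If $\lambda_n\to\infty$, and in particular if $c$ is fixed, then*
$$|\widetilde\alpha_c/\lambda_n-\varphi|_\infty\to0 .$$
*If $\alpha$ is constant, then $|(\widetilde\alpha_c-\alpha)/\lambda_n-\varphi|_\infty\to0$ for every sequence of budgets. Hence $\widetilde\alpha_c$ is uniformly consistent for all Lipschitz surfaces if and only if $\lambda_n\to0$.*

**Proof** The solution of (1) is positively homogeneous in the data, and it commutes with the addition of constants. Thus $\widetilde\alpha_c/\lambda_n$ is the estimator for the surface $\alpha/\lambda_n$ and the budget $r_n^2$. Apply the theorems with $a=0$ and $\lambda=1$. Sufficiency in the last claim is the case $\lambda=0$. □

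The corollary also applies to non-Gaussian simulations, through an iterated limit. Suppose that $\alpha$ is constant, that the output obeys a central limit theorem with covariance $\Gamma^{(n)}$, and that this matrix is consistently estimated. These are the hypotheses of Lim and Glynn (2006). For fixed $n$, the error multiplied by $c^{1/2}$ converges weakly to the projection $W_n$ of $Z$ onto $K$. They prove that $EW^2(\theta)\le\Gamma(\theta,\theta)$ when there are two points. In contrast, Corollary 1 and Fatou's lemma give
$$\liminf_{n}\ r_n^{-2}\,EW_n^2(\theta_n)\ge\varphi^2(\theta)$$
whenever $\theta_n\in\Theta_n$ and $\theta_n\to\theta$.

## 5 STRICTLY INCREASING SURFACES

On a fixed grid, the isotonic and conventional estimators of a strictly increasing surface agree with probability tending to one (Lim and Glynn 2006, Proposition 2). On a growing grid, this agreement is lost in stages. Suppose that $\alpha$ is continuously differentiable, that
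$$\mu=\min_{l,\theta}\frac{\partial_l\alpha(\theta)}{\sigma_l(\theta)}>0,\qquad\text{and that}\qquad\beta=\lim\frac{c\mu^2}{2n^{2-2H}\log n}$$
exists in $[0,\infty]$.

**Theorem 4** *Assume A1–A4 and the conditions just stated.*

*(i) $P(\widetilde\alpha_c=\alpha_c)$ tends to one if $\beta>d$, and to zero if $\beta<d$.*

*(ii) If $\beta>d+H-1$, then $c^{1/2}m^{-1}\sum_{\theta\in\Theta_n}|\widetilde\alpha_c(\theta)-\alpha_c(\theta)|\to0$. If in addition $H\ge1/2$, then $c^{1/2}|\widetilde\alpha_c-\alpha_c|_\infty\to0$. If $\beta<d+H-1$, then*
$$c^{1/2}\big((\widetilde\alpha_c-\alpha)(\mathbf 1)-(\widetilde\alpha_c-\alpha)(\mathbf 0)\big)\to+\infty .$$

*(iii) If $q>0$, then $|\widetilde\alpha_c-\alpha|_\infty\to0$ if and only if $\beta\ge d+2H-2$.*

For $d=2$ and $H=1/2$, the three thresholds are $2$, $3/2$ and $1$. Reducing the budget by slightly more than half can thus turn an estimator that equals the conventional one into an inconsistent one.

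**Proof** Write $L_b=\sqrt{2b\log n}$. If $0<b<\beta$, then eventually $c^{1/2}\Delta\alpha(e)\ge L_bs_e$ on all edges. If $b>\beta$, there are a box $Q$ and a direction $l$ such that eventually $c^{1/2}\Delta\alpha(e)\le(L_b-1)s_e$ on the edges of direction $l$ in $Q$. For $\beta<b<d$, with $y_e$ as in Lemma 3, these edges satisfy
$$c^{1/2}\Delta h_n(e)\ge s_e\quad\text{whenever }y_e>0.\tag{16}$$
Part (i) follows from a union bound when $\beta>d$, and from (3) and (16) when $\beta<d$.

Suppose that $\beta>d+H-1$. Choose $\delta\in(0,1)$ and $b$ with $d+H-1<b<(1-\delta)^2\beta$. Lemma 1 applies to $F=(1-\delta)c^{1/2}\alpha$ with $L=L_b$. Multiply $\Delta(F+Z+u)(e)\ge0$ by $w_e$, sum, and subtract the identity $c^{1/2}\sum_ew_e\Delta\widetilde\alpha_c(e)=0$. This gives
$$\delta c^{1/2}\sum_ew_e\Delta\alpha(e)\le\langle h_n,u\rangle-c^{1/2}\|h_n\|^2\le\frac{\|u\|^2}{4c^{1/2}}=O_P(n^{d-b+H-1}).$$
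Hence $c^{1/2}n^{-1}\sum_ew_e\to0$. By A2, the grid average of $|k_e|$ is at most $C/n$. For $H\ge1/2$, the same bound holds for $|k_e|_\infty$. The first two claims of (ii) now follow from (2).

Suppose that $\beta<d+H-1$, and choose $b$ with $\max(\beta,q)<b<d+H-1$. By (16) and (3), with probability tending to one,
$$c^{1/2}\|h_n\|\,\Big\|n^{1-d}\sum\nolimits_Qy_ek_e\Big\|\ge n^{1-H}/C .$$
By (4) and (5), the square of the second norm is $O_P(n^{b-q+o(1)})$. Hence $c\|h_n\|^2\ge n^{d-b-o_P(1)}$. On the other hand, (2) gives
$$\|h_n\|^2=-\sum_ew_e\Delta\alpha_c(e)\le c^{-1/2}\max_e|\xi_e|\sum_ew_e,$$
and $\max_e|\xi_e|=O_P(n^{-H}\sqrt{\log n})$. By A4,
$$c^{1/2}(h_n(\mathbf 1)-h_n(\mathbf 0))=c^{1/2}\sum_ew_e\Delta\kappa(e)\ge n^{d+H-1-b-o_P(1)}\to\infty .$$
This completes (ii).

For (iii), note that $\lambda_n^2\to\mu^2q/\beta$, and apply Theorem 1 and Corollary 1. □

## 6 THE SAMPLE COVARIANCE MATRIX

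Now let $\alpha_c$ and $\Gamma_c$ be the sample mean and sample covariance matrix of $c$ independent copies of $\alpha+Z$. Let $\widehat\alpha_c$ minimize $(\alpha_c-z)^T\Gamma_c^{+}(\alpha_c-z)$ over those $z\in K$ for which $z-\alpha_c$ lies in the range of $\Gamma_c$. Here $\Gamma_c^+$ is the pseudo-inverse. For $c>m$, this is exactly the estimator of Lim and Glynn (2006). For $c\le m$, the program may be infeasible.

In the setting of Theorem 1 or 2, let $f_a$ and $D(a)$ be the limits of $\widetilde\alpha_c$ and $\|h_n\|$ for the surface $a\alpha$. Put
$$\psi(a)=a^2+D(a)^2,\qquad0\le a\le1 .$$

**Theorem 5** *Assume the conditions of Theorem 1 or Theorem 2. If $\min\psi>1$, the program is infeasible with probability tending to one. If $\min\psi<1$, it is feasible with probability tending to one, and*
$$|\widehat\alpha_c-\alpha^{(\lambda/a^*)}|_\infty\to0,\qquad a^*=\max\{a\in[0,1]:\psi(a)\le1\}.$$

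Estimating the covariance therefore acts as an increase in $\lambda$. In the setting of Theorem 2, $\psi(0)\le\lim\|Z\|^2/c=\lambda^2$, where the norm is taken on the grid. So if $m/c$ converges to any number in $(0,1)$, the sample covariance matrix is eventually invertible, yet $\widehat\alpha_c$ is inconsistent for every Lipschitz surface.

**Proof** After an orthogonal transformation of the replications,
$$\alpha_c=\alpha+c^{-1/2}Y_1,\qquad(c-1)\Gamma_c=\sum_{i\ge2}Y_iY_i^T,$$
where the columns $Y_1,\dots,Y_c$ of a matrix $Y$ are independent copies of $Z$. The program minimizes $|t|$ subject to $\alpha_c+c^{-1/2}\sum_{i\ge2}t_iY_i\in K$. Put $x=(1,t)/|(1,t)|$. The program is then to maximize $x_1>0$ over unit vectors $x$ such that
$$z(x)=x_1\alpha+c^{-1/2}Yx\in K .$$
At the optimum $\hat x$, we have $\widehat\alpha_c=z(\hat x)/\hat x_1$.

We use the comparison theorem of Gordon (1988), in the form given by Thrampoulidis et al. (2015, Theorem 3). Let a matrix $G$ and vectors $g,g'$ have independent standard normal entries. For compact sets $S,V$ and a continuous function $F$, put
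$$\Phi=\min_{x\in S}\max_{v\in V}\{v^TGx+F(x,v)\},\qquad\phi=\min_{x\in S}\max_{v\in V}\{|x|v^Tg'-|v|g^Tx+F(x,v)\}.$$
Then $P(\Phi<s)\le2P(\phi\le s)$ for every $s$. If $S,V$ are convex and $F$ is convex-concave, then also $P(\Phi>s)\le2P(\phi\ge s)$.

Apply this in coordinates in which $\Gamma^{(n)}$ is the identity. Take $V$ to be the unit ball and $F=c^{1/2}(x_1v^T\alpha-\sup_{z\in B}v^Tz)$, for a compact convex set $B$, and let $s\downarrow0$. Write $d_B(x)$ for the $\|\cdot\|$-distance from $x_1\alpha+c^{-1/2}|x|Z$ to $B$. We obtain
$$P(z(S)\cap B\ne\emptyset)\le2P\big(d_B(x)\le c^{-1/2}|g^Tx|\text{ for some }x\in S\big),\tag{17}$$
and, for convex $S$,
$$P(z(S)\cap B=\emptyset)\le2P\big(d_B(x)>c^{-1/2}g^Tx\text{ for all }x\in S\big).\tag{18}$$
Both bounds extend to closed convex $B$ by truncation.

Let $D_n(a)$ be the distance from $X_a=a\alpha+c^{-1/2}Z$ to $K$. It is convex and non-increasing in $a$. Theorems 1 and 2 were proved for all sequences $a_n\to a$, so a diagonal argument shows that $D(a)$ and $f_a$ are continuous in $a$. Hence $D_n\to D$ uniformly on $[0,1]$. Also $\psi$ is continuous and convex, with $\psi(1)\ge1$.

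Uniformly over unit vectors, $c^{-1/2}|g^Tx|\le\sqrt{1-x_1^2}+o_P(1)$. If $\psi>1$ on a closed interval, then (17) with $B=K$ shows that, with probability tending to one, no feasible unit vector has $x_1$ in that interval. This proves the first claim.

Suppose that $\psi(a)<1$ for some $a>0$. Apply (18) with $B=K$ and $S=\{x:x_1=a,\ |x|\le1\}$. Consider the unit vector in $S$ whose remaining coordinates point along those of $g$. It has $c^{-1/2}g^Tx\to\sqrt{1-a^2}>D(a)$. So, with probability tending to one, the program is feasible and $\hat x_1\ge a$. If $\min\psi<1$, then $\psi(a^*)=1$, and convexity gives $\psi<1$ immediately to the left of $a^*$. Therefore $\hat x_1\to a^*$.

It remains to locate $z(\hat x)$. Fix $\delta>0$ and grid points $\theta_n\to\theta$. For either choice of sign, let
$$B=\{z\in K:\pm(z(\theta_n)-f_{a^*}(\theta))\ge\delta\}.$$
Let $|a-a^*|\le\epsilon$ and $a'=a^*+\epsilon$. For $z\in B$, put $z'=z+(a'-a)\alpha\in K$, and let $\Pi$ denote projection onto $K$. For small $\epsilon$, uniformly in $a$ and $z$,
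$$\|X_a-z\|^2=\|X_{a'}-z'\|^2\ge D_n(a')^2+\|z'-\Pi X_{a'}\|^2\ge D(a')^2+\delta^2/C-o_P(1).$$
The last step evaluates $z'-\Pi X_{a'}$ at $\theta_n$. Since $D(a^*)^2=1-(a^*)^2$, the right-hand side exceeds $1-a^2$ by a fixed margin when $\epsilon$ is small. Applying (17) to the unit vectors with $|x_1-a^*|\le\epsilon$ gives $P(z(\hat x)\in B)\to0$.

Thus $\widehat\alpha_c(\theta_n)\to f_{a^*}(\theta)/a^*$, which equals $\alpha^{(\lambda/a^*)}(\theta)$ by homogeneity. The convergence is uniform because $\widehat\alpha_c$ is monotone and the limit is continuous. □

**Example 2** Let $\Gamma(\theta,\theta')=1+\min(\theta,\theta')$ and $\alpha\equiv0$, and suppose that $m/c\to\lambda^2$. Then $\sigma=1$, $R=0$ and $D^2=\lambda^2/2$. For $\lambda^2<2$,
$$\widetilde\alpha_c(\theta)\to\frac{\lambda\theta}{\sqrt{2\pi}},\qquad\widehat\alpha_c(\theta)\to\frac{\lambda\theta}{\sqrt{\pi(2-\lambda^2)}},$$
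while the conventional estimator converges to zero. For $\lambda^2>2$, the sample covariance program is asymptotically infeasible. This agrees with the classical threshold for intersections of random half-spaces (Wendel 1962). □
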